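# The exact worst-design minimax constant for divided-difference Sobolev balls of every integer order

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns Gaussian regression on the circle with an arbitrary deterministic design and quadratic loss at the design points. Smoothness of integer order $s$ is measured by a weighted sum of squared divided differences. For every $s$ we find the exact asymptotic constant of the minimax risk under the worst design. It exceeds Pinsker's constant by about 18.6% for $s=2$, and by a factor that tends to $\pi/2$ as $s$ grows. It is attained by replicating the observations on a lattice with a number of sites of order $n^{1/(2s+1)}$, and every design that attains it is locally of this form. The same constant is sharp for weighted Sobolev balls of functions, if the worst case is also taken over the weights. For the unweighted ball of order $s\ge2$ we obtain only the upper bound. The main tool is a sharp trace inequality for products of weighted difference operators.

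Key words: Least favourable design, Pinsker's constant, divided differences, Tchebycheffian splines, total positivity, density of states.

## 1 Introduction

Suppose that $y_i=f(x_i)+\epsilon_i$, $i=1,\dots,n$, where $f$ has period one, the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables, and $X=(x_1,\dots,x_n)$ is a deterministic design in $[0,1)$, ties being allowed. Put $\sigma_n^2=\sigma^2/n$. The minimax risk at the design points over a class $\mathcal F$ is

$$R(\mathcal F,X)=\inf_{\hat f}\sup_{f\in\mathcal F}E\,\frac1n\sum_{i=1}^n\{\hat f(x_i)-f(x_i)\}^2 .$$

Amato, Antoniadis and Pensky (2006, Theorem 3.2) state that, for this loss, a penalized wavelet kernel estimator keeps the squared-error rate $n^{-2s/(2s+1)}$ with no assumption on the design. Their range includes the Sobolev spaces $B^s_{2,2}$, $s\ge1$. The rate cannot be improved, so it remains to ask which constant a design-free guarantee can have, and which designs force it.

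The classical theory suggests an answer. Speckman (1985) found the minimax linear estimator for a given design. Building on Pinsker (1980), Nussbaum (1985) and Golubev and Nussbaum (1990) obtained sharp asymptotics among all estimators for regular designs. When the design follows a regular density $p$, Pinsker's constant is multiplied, for the present loss, by $(\int p^{1/2s})^{2s/(2s+1)}\le1$. One might therefore expect the equispaced design to be the hardest.

A sharp constant depends on the norm. We use the divided-difference form of the Sobolev seminorm, which involves only the values being estimated. For this seminorm the expectation above is false. We compute the worst-design constant for every integer $s\geq1$ and describe the extremal designs. The upper bound holds for every $n$ and extends to the Tchebycheffian seminorms of Kimeldorf and Wahba (1971). Over that family of seminorms it is again sharp.

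The problem reduces to maximizing a sum over the eigenvalues of an operator of order $2s$. For a single eigenvalue of a string, the case $s=1$, Krein (1955) showed that equally spaced point masses are extremal. Sums are harder, since each eigenvalue prefers a different number of masses. We use a sum rule with a nonnegative remainder, a device familiar from Killip and Simon (2003) and, for strings, from Eckhardt and Kostenko (2023). Periodic extremizers of another eigenvalue sum appear in Frank, Gontier and Lewin (2020).

For $s=1$ the sign of our remainder follows from the formula of Thouless (1972). For $s\ge2$ that formula controls a different logarithmic potential, and the main step is to recover the right one from all $2s$ Floquet exponents. Three borrowed ideas enter this step. Duits and Kuijlaars (2008) attach measures to partial sums of such exponents. Kenyon, Okounkov and Sheffield (2006) separate the exponents by total positivity on finite covers. The resulting linear system is inverted as in the thermodynamic Bethe ansatz (Zamolodchikov (1991)). We know of no earlier statement of the resulting trace inequality.

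Section 2 introduces the smoothness classes and their spectra. Section 3 states the results, Section 4 gives numerical values, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Divided differences and difference operators

### 2.1 Smoothness classes

Let $\xi_1<\dots<\xi_m$ be the distinct design points and $q_i$ the proportion of observations taken at $\xi_i$. Set $\xi_{i+m}=\xi_i+1$ and $q_{i+m}=q_i$.

A *weight system* consists of positive $m$-periodic sequences $a_j$ on $\mathbb Z+j/2$, $j=1,\dots,s$, each summing to one over a period. Define

$$v_0(i)=f(\xi_i),\qquad a_j(t)v_j(t)=v_{j-1}(t+\tfrac12)-v_{j-1}(t-\tfrac12), \tag{1}$$

and, summing over a period,

$$\mathcal E(f)=\sum_t a_s(t)|v_s(t)|^2,\qquad \mathcal D(X,a)=\{f:\mathcal E(f)\le1\}.$$

The standard weights are $a_j(t)=(\xi_{t+j/2}-\xi_{t-j/2})/j$. They give the *divided-difference Sobolev ball*

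$$\mathcal D_s(X)=\Big\{f:\ \sum_{i=1}^m\frac{\xi_{i+s}-\xi_i}{s}\,\big(s!\,f[\xi_i,\dots,\xi_{i+s}]\big)^2\le1\Big\}.$$

This is Whittaker's penalty for irregular points. Up to constants depending only on $s$, such sums are equivalent to the least value of $\int(f^{(s)})^2$ among interpolants (de Boor (1975)); we shall not need this fact.

We also consider classes that do not refer to the design. Let $w=(w_1,\dots,w_s)$ be positive continuous probability densities on the circle. Denote by $\mathcal W(w)$ the set of functions $f=u_0$ for which there are periodic $u_0,\dots,u_s$, all but the last absolutely continuous, with

$$u_{j-1}'=w_ju_j\quad(1\le j\le s),\qquad \int_0^1u_s^2w_s\le1 .$$

Taking all $w_j=1$ gives the ordinary periodic Sobolev ball.

### 2.2 Reduction to a sequence model

Put $r=2s$, $a_{r-j}=a_j$ for $1\le j<s$, and $a_r=q$, and continue (1) up to $j=r$. Summation by parts shows that the operator of the form $\mathcal E$ in $\ell^2(q)$ is

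$$\mathcal Lv_0=(-1)^sv_r .$$

Its kernel consists of the constants. Indeed, if $v_j=0$ and $j\ge2$, then $v_{j-1}$ is constant and $\sum a_{j-1}v_{j-1}=0$, so $v_{j-1}=0$.

Write the eigenvalues as $\omega_k^{r}$, with $0=\omega_0<\omega_1\le\dots\le\omega_{m-1}$. When all the $a_j(t)$ and $q_i$ equal $1/m$, the $\omega_k$ are the numbers

$$2m\sin(\pi k/m),\qquad 0\le k<m. \tag{2}$$

In an orthonormal eigenbasis, the means at the distinct design points become independent observations $\tilde y_k\sim N(\beta_k,\sigma_n^2)$. The loss is $\sum(\hat\beta_k-\beta_k)^2$ and the class is $\sum\omega_k^{2s}\beta_k^2\le1$. Let

$$F_s(u)=(1-u^s)_+^2,\qquad \varrho(h)=h^{2s}+\sigma_n^2\sum_kF_s(h\omega_k).$$

Since our ellipsoids change with $n$, we need a finite-sample form of Pinsker's theorem.

**Lemma 2.1** *The estimator $\hat\beta_k=(1-(h\omega_k)^s)_+\tilde y_k$ has risk at most $\varrho(h)$ on $\mathcal D(X,a)$. If $m\ge2$ and $\bar h$ minimizes $\varrho$, then for $0<\delta<1$*

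$$R(\mathcal D(X,a),X)\ge(1-\delta)^2\,\big(\varrho(\bar h)-\sigma_n^2\big)\Big(1-\frac{3\sigma_n^2}{\delta^2\bar h^{2s}}\Big).$$

### 2.3 The density of states

The operator $\mathcal L$ is also self-adjoint and nonnegative on the sequences with $v_0(i+m)=e^{\mathrm i\theta}v_0(i)$. Denote its eigenvalues there by $\omega_k(\theta)^r$ and set

$$\nu=\frac1{2\pi}\int_{-\pi}^{\pi}\sum_{k=0}^{m-1}\delta_{\omega_k(\theta)}\,d\theta .$$

On vectors vanishing at the first $\min(s,m)$ sites, $\mathcal E$ does not depend on $\theta$. By the min-max principle, the eigenvalue counting functions for two values of $\theta$ differ by at most $s$. Hence, for nonincreasing $F$ with values in $[0,1]$,

$$\Big|\sum_kF(\omega_k)-\int F\,d\nu\Big|\le s. \tag{3}$$

## 3 Least favourable designs

### 3.1 The exact constant

Let $I_k=\frac2\pi\int_0^{\pi/2}\sin^k\phi\,d\phi$. We shall see that the polynomial

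$$1-2(s+1)I_sb^s+(2s+1)I_{2s}b^{2s} \tag{4}$$

has exactly one zero $b_s$ in $(0,1)$. Put

$$\gamma_s=\frac{b_s}2\big(1-2I_sb_s^s+I_{2s}b_s^{2s}\big),\qquad C_s=(2s+1)\Big(\frac{\gamma_s}{2s}\Big)^{2s/(2s+1)},$$

$$h_n=\Big(\frac{\gamma_s\sigma_n^2}{2s}\Big)^{1/(2s+1)},\qquad M_n=\frac{b_s}{2h_n}.$$

Pinsker's constant $P_s$ is given by the formula for $C_s$, with $\gamma_s$ replaced by $\gamma_s^0=\pi^{-1}\int_0^1F_s$. Limits in $n$ are taken with $\sigma$ and the integer $s\ge1$ fixed.

**Theorem 3.1** *(i) For every $n$, every design and every weight system,*

$$R(\mathcal D(X,a),X)\le C_s\,(\sigma^2/n)^{2s/(2s+1)}+s\,\sigma^2/n. \tag{5}$$

*(ii) If $X_n$ divides the observations as evenly as possible among $\lceil M_n\rceil$ equispaced sites, then*

$$R(\mathcal D_s(X_n),X_n)\sim C_s\,(\sigma^2/n)^{2s/(2s+1)}. \tag{6}$$

*(iii) For $n$ distinct equispaced points, (6) holds with $P_s$ in place of $C_s$. Moreover $C_s>P_s$ for every $s$, and $C_s/P_s\to\pi/2$ as $s\to\infty$.*

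Thus $C_s$ is the exact constant of $\sup_XR(\mathcal D_s(X),X)$, among all estimators. The next result shows that the clustering in (ii) is necessary.

**Theorem 3.2** *Let $X_n$ be any designs satisfying (6), and let $0<\delta<1$. For large $n$ there are at least $(1-\delta)M_n$ disjoint arcs of length $(1-\delta)/M_n$, each having at least $(1-\delta)n/M_n$ design points within distance $\delta/M_n$ of its midpoint.*

The same constant governs weighted balls of functions.

**Theorem 3.3** *The bound (5) holds for $R(\mathcal W(w),X)$, for all $w$, $X$ and $n$. Furthermore,*

$$\sup_{w,X}R(\mathcal W(w),X)\sim C_s\,(\sigma^2/n)^{2s/(2s+1)},$$

*and this remains true under the restriction $w_1=1$.*

For $s=2$ and $w_1=1$ the classes are $\{\int(f'')^2/w_2\le1\}$, those of cubic smoothing with a spatially varying penalty. For $s\ge2$ the weights that we use to approach the supremum depend on $n$.

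### 3.2 A sharp trace inequality

The upper bounds follow from an inequality whose leading constant does not depend on the order of the operator.

**Theorem 3.4** *Let $F(u)=P(Y>u)$, where $EY<\infty$ and $\log Y$ has a log-concave density. Put*

$$G(b)=\frac b\pi\int_0^{\pi/2}F(b\sin\phi)\,d\phi .$$

*For every $s$, every design, every weight system and every $h>0$,*

$$\sum_kF(h\omega_k)\le s+h^{-1}\sup_{b>0}G(b).$$

*For no $s$ can the constant $\sup G$ be lowered.*

The hypothesis covers $F_s$. It also covers $(1+u^{2s})^{-2}$, for which the theorem gives a sharp design-free bound on the variance of least squares with penalty $h^{2s}\mathcal E(f)$. The proof rests on two lemmas, the first of which contains the main difficulty when $s\ge2$.

**Lemma 3.1** *For almost every $t>0$,*

$$U(t):=\int\log|1-t^2/\omega^2|\,d\nu(\omega)\ge0 .$$

**Lemma 3.2** *Let $\Phi_b(\omega)=1-\sqrt{(1-b^2/\omega^2)_+}$. Then $\int\Phi_b\,d\nu\le b/2$ for every $b>0$.*

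## 4 Numerical values

Table 1 evaluates the formulas of Section 3.1. The last column is the factor by which the sample size must grow for the worst design to match the equispaced one.

| $s$ | $b_s$ | $P_s$ | $C_s$ | $C_s/P_s$ | $\gamma_s/\gamma_s^0$ |
|---|---|---|---|---|---|
| 1 | 0.617 | 0.424 | 0.472 | 1.115 | 1.177 |
| 2 | 0.688 | 0.399 | 0.473 | 1.186 | 1.237 |
| 3 | 0.734 | 0.387 | 0.478 | 1.235 | 1.279 |
| 4 | 0.766 | 0.378 | 0.481 | 1.271 | 1.310 |
| $\infty$ | 1 | $1/\pi$ | $1/2$ | $\pi/2$ | $\pi/2$ |

Table 1: Equispaced and worst-design constants for $\mathcal D_s$.

For $s=2$ one has $b_2^2=\frac45(1-6^{-1/2})$, and the least favourable lattice has about $0.62\,(n/\sigma^2)^{1/5}$ sites.

## 5 Comments and discussion

The empirical distributions of the designs in Theorem 3.1(ii) converge to the uniform law. Their extra difficulty comes from clustering at the scale of the bandwidth, which a limiting design density does not record.

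Our results assume periodicity, integer smoothness, and a known radius and noise level. For the unweighted Sobolev ball with $s\ge2$ we prove (5) but do not claim that it is sharp. The best constant for that ball is not determined here, and neither is the one for the wavelet norms of Amato, Antoniadis and Pensky (2006).

## Appendix

### Transfer matrices

Consider the recursion (1), $1\le j\le r$, closed by the condition $v_r=zv_0$, where $z\in\mathbb C$. At a time $\tau\in\frac14+\frac12\mathbb Z$, let the state be $(v_0,\dots,v_{r-1})$, each sequence being evaluated at its grid point nearest to $\tau$.

When time crosses a point $t\in\mathbb Z+j/2$, the quantity $a_j(t)v_j(t)$ is added to coordinate $j-1$. The map $T(z)$ over one period is therefore a product of the $rm$ matrices $I+a_j(t)E_j$, where

$$E_j=e_{j-1}e_j^T\quad(j<r),\qquad E_r=z\,e_{r-1}e_0^T .$$

We have $\det T(z)=1$, and $T(0)$ is unipotent. Solutions with $v_0(i+m)=\zeta v_0(i)$ correspond bijectively to $\ker(T(z)-\zeta I)$.

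Let $\ell_1(z)\ge\dots\ge\ell_r(z)$ be the logarithms of the moduli of the eigenvalues of $T(z)$. They are continuous, and $\ell_j(\bar z)=\ell_j(z)$.

If $x^r=z\neq0$, conjugation by $\operatorname{diag}(1,x,\dots,x^{r-1})$ turns $T(z)$ into $I+xS+O(|x|^2)$. Here $S$ is the cyclic shift, because each $a_j$ sums to one. As $S$ has simple spectrum, the eigenvalues of $T(z)$ for small $z$ are

$$\exp\{x+O(|x|^2)\},\qquad x\text{ running over the }r\text{-th roots of }z. \tag{7}$$

**Lemma A.1** *For $1\le j<r$, we have $\ell_j(z)>\ell_{j+1}(z)$ whenever $(-1)^jz\notin[0,\infty)$.*

PROOF. Fix $c>0$ and an integer $K\ge1$, and consider the $Kr$-dimensional space of sequences with $y_{i+Kr}=cy_i$. Let the factor $I+a_j(t)E_j$ act on it by adding $a_j(t)y_i$ to $y_{i-1}$ for all $i\equiv j \pmod r$. Call the resulting product $\widetilde T$.

The space is the direct sum of the invariant subspaces $\{y_{i+r}=zy_i\}$ with $z^K=c$. So the spectrum of $\widetilde T$ is the union, with multiplicities, of the spectra of these $T(z)$.

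In the coordinates $y_0,\dots,y_{Kr-1}$, the matrix $\widetilde T$ is a product of matrices $I+\alpha e_{i-1}e_i^T$, with $\alpha>0$ and indices modulo $Kr$, in which every $i$ occurs. Let $k<Kr$ be odd. The $k$-th exterior power of such a factor is $I+\alpha N_i$, where $N_i$ acts on $k$-subsets by moving $i$ to $i-1$ if that place is vacant. The move from $0$ to $Kr-1$ has sign $(-1)^{k-1}=1$, so all entries are nonnegative.

These moves lead from any $k$-subset of the cycle to any other. Hence $\wedge^k\widetilde T$ is irreducible with positive diagonal. By the Perron–Frobenius theorem, the $k$-th largest eigenvalue modulus of $\widetilde T$ strictly exceeds the next. Since this holds for every odd $k$, no three eigenvalues of $\widetilde T$ have the same modulus.

Let $\vartheta,\vartheta'\in(0,\pi)$ be rational multiples of $\pi$, with $(j,\vartheta)\ne(j',\vartheta')$. Then $\ell_j(\rho e^{\mathrm i\vartheta})\ne\ell_{j'}(\rho e^{\mathrm i\vartheta'})$ for every $\rho>0$. Otherwise, for suitable $K$ and $c=\rho^K$, the two eigenvalues and their conjugates would give four eigenvalues of $\widetilde T$ of equal modulus. The order of these two numbers is thus independent of $\rho$, and can be read from (7).

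Put $\alpha_j(\vartheta)=(j-1)\pi+\vartheta$ for odd $j$ and $\alpha_j(\vartheta)=j\pi-\vartheta$ for even $j$. By (7), $\ell_j(\rho e^{\mathrm i\vartheta})=\rho^{1/r}\cos(\alpha_j(\vartheta)/r)+O(\rho^{2/r})$. Therefore, for all $\rho>0$,

$$\alpha_j(\vartheta)<\alpha_{j'}(\vartheta')\quad\Longrightarrow\quad\ell_j(\rho e^{\mathrm i\vartheta})>\ell_{j'}(\rho e^{\mathrm i\vartheta'}).$$

This extends to all $\vartheta,\vartheta'\in[0,\pi]$. Continuity gives the weak inequality, and inserting two intermediate values of $\alpha$ from $\pi(\mathbb Q\setminus\mathbb Z)$ makes it strict. Finally, $\alpha_j(\vartheta)<\alpha_{j+1}(\vartheta)$ unless $e^{\mathrm i\vartheta}=(-1)^j$. ∎

Put $L_j=\ell_1+\dots+\ell_j$, so that $L_0=L_r=0$.

**Lemma A.2** *For $1\le j<r$ there is a finite measure $\nu_j$ on $(0,\infty)$, with $\nu_j(0,\omega]=O(\omega)$ as $\omega\to0$, such that*

$$L_j(z)=\int\log|1-(-1)^jz/\omega^r|\,d\nu_j(\omega). \tag{8}$$

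*Moreover $\nu_s=\nu$, and near zero $\nu$ has density $1/\pi+O(\omega)$.*

PROOF. The logarithm of the spectral radius of a holomorphic matrix function is subharmonic (Vesentini's theorem; see Ransford (1995), Section 6.4). Applied to $\wedge^jT(z)$, this shows that $L_j$ is subharmonic. By Lemma A.1 the dominant eigenvalue of $\wedge^jT(z)$ is simple off the half-line $(-1)^j[0,\infty)$, so $L_j$ is harmonic there.

Let $\nu_j$ be the image of its Riesz measure under $z\mapsto|z|^{1/r}$. We have $0\le L_j(z)\le C\log(2+|z|)$, and $L_j(z)=O(|z|^{1/r})$ near zero by (7). Jensen's formula then shows that $\nu_j$ is finite and $\nu_j[0,\omega]=O(\omega)$.

The left side of (8) minus the right side is harmonic in the plane and bounded below by $-C\log(2+|z|)$. It is thus constant, and it vanishes at zero. This proves (8).

If $(-1)^sz\notin[0,\infty)$, then $T(z)$ has no eigenvalue on the unit circle, because $\mathcal L$ is nonnegative for every $\theta$. By (7) and connectedness, exactly $s$ eigenvalues lie outside the circle. Hence

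$$L_s(z)=\frac1{2\pi}\int_{-\pi}^\pi\log|\det(T(z)-e^{\mathrm i\theta}I)|\,d\theta .$$

The determinant has degree at most $m$ in $z$, since $z$ enters through $m$ rank-one terms and the determinant is affine in each. At any $z$ it vanishes to an order at least the dimension of the kernel. So, for $0<|\theta|\le\pi$, it equals

$$(1-e^{\mathrm i\theta})^r\prod_k\big(1-(-1)^sz/\omega_k(\theta)^r\big).$$

Integrating gives (8) with $\nu$ in place of $\nu_s$. Uniqueness of the Riesz measure yields $\nu_s=\nu$.

Since $T(0)$ is unipotent, $\omega_k(\theta)$ vanishes only for $k=0$ and $\theta=0$. That eigenvalue is simple, so $\omega_0(\theta)^r$ is analytic near $\theta=0$. By (7), $\omega_0(\theta)\sim|\theta|$. Thus $\omega_0(\theta)=|\theta|\chi(\theta)$ with $\chi$ analytic and $\chi(0)=1$, which gives the density. ∎

### Proofs

PROOF OF LEMMA 3.1. For $t>0$ and $1\le j<r$, let

$$d_j(t)=(\ell_j-\ell_{j+1})\big((-1)^jt^r\big)\ge0 .$$

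Since $\ell_j-\ell_{j+1}=2L_j-L_{j-1}-L_{j+1}$, formula (8) gives, with $\nu_0=\nu_r=0$,

$$d_j(t)=2\int\log|1-t^r/\omega^r|\,d\nu_j-\int\log(1+t^r/\omega^r)\,d(\nu_{j-1}+\nu_{j+1}).$$

We take Mellin transforms, $\widehat d(p)=\int_0^\infty d(t)t^{-p-1}dt$, in the strip $0<\operatorname{Re}p<1$. For $k\ge2$, the transforms of $\log|1-t^k|$ and $\log(1+t^k)$ are $(\pi/p)\cot(\pi p/k)$ and $(\pi/p)/\sin(\pi p/k)$.

The integrals $Z_j=\int\omega^{-p}d\nu_j$ converge absolutely by Lemma A.2, so Fubini's theorem applies. With $\kappa=\pi p/r$,

$$\widehat d_j=\frac{\pi}{p\sin\kappa}\,(2\cos\kappa\,Z_j-Z_{j-1}-Z_{j+1}),\qquad \widehat U=\frac\pi p\cot(s\kappa)\,Z_s .$$

Multiply the first identity by $c_j=\sin(\kappa\min(j,r-j))$ and sum over $j$. The expression $2c_j\cos\kappa-c_{j-1}-c_{j+1}$ vanishes for $j\ne s$ and equals $2\cos(s\kappa)\sin\kappa$ for $j=s$. Therefore

$$\widehat U=\frac12\sum_{j=1}^{r-1}\frac{c_j}{\sin(s\kappa)}\,\widehat d_j .$$

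For $j\ne s$, put $\varphi_j=\pi\min(j,r-j)/s\in(0,\pi)$. Euler's integral

$$\int_0^\infty\frac{x^\alpha\,dx}{x^2+2x\cos\varphi+1}=\frac{\pi\sin\alpha\varphi}{\sin\alpha\pi\,\sin\varphi},\qquad|\operatorname{Re}\alpha|<1,$$

shows that $c_j/\sin(s\kappa)$ is the Mellin transform of $\frac2\pi\sin\varphi_j/(t^2+t^{-2}+2\cos\varphi_j)$. By uniqueness of the transform, for almost every $t$,

$$U(t)=\frac12d_s(t)+\frac1\pi\sum_{j\ne s}\int_0^\infty\frac{\sin\varphi_j\;d_j(x)}{(t/x)^2+(x/t)^2+2\cos\varphi_j}\,\frac{dx}x .$$

Every term on the right is nonnegative. ∎

PROOF OF LEMMA 3.2. Put $t_y=b/\sqrt{1+y^2}$. From $\int_0^\infty\log|1+c/y^2|\,dy=\pi\sqrt{c_+}$, valid for real $c$, we obtain

$$\Phi_b(\omega)=-\frac1\pi\int_0^\infty\log|1-t_y^2/\omega^2|\,dy .$$

By scaling, the integral of the absolute value is at most $C(1+b/\omega)$.

Let $\nu^b$ have density $\pi^{-1}(1-\omega^2/b^2)^{-1/2}$ on $(0,b)$. Then $\int\Phi_b\,d\nu^b=b/2$. Also $\int\log|1-t^2/\omega^2|\,d\nu^b=0$ for $0\le t\le b$, because $\int_0^{\pi/2}\log|\sin^2\phi-c|\,d\phi$ is the same for all $c\in[0,1]$.

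By Lemma A.2, $\int(1+1/\omega)\,d|\nu-\nu^b|<\infty$. Fubini's theorem for $\nu-\nu^b$ gives the sum rule

$$\int\Phi_b\,d\nu=\frac b2-\frac1\pi\int_0^\infty U(t_y)\,dy,$$

and Lemma 3.1 completes the proof. ∎

PROOF OF THEOREM 3.4. Let $V=\sqrt{1-W^2}$, with $W$ uniform on $(0,1)$. Then $P(\omega V\le b)=\Phi_b(\omega)$. So the measure $\mu(A)=\int P(\omega V\in A)\,d\nu(\omega)$ satisfies $\mu[0,b]\le b/2$ for all $b$.

Define $g_1(x)=1$ for $x\le1$, and

$$g_1(x)=\frac2\pi\Big(\arcsin\frac1x-\frac1{\sqrt{x^2-1}}\Big)<0\qquad\text{for }x>1 .$$

Clearly $Eg_1(uV)=1$ for $u<1$. For $u>1$ and $c=\sqrt{u^2-1}$,

$$u\,Eg_1(uV)=u-\frac2\pi\int_0^c\Big(\arctan\sqrt{c^2-y^2}+\frac1{\sqrt{c^2-y^2}}\Big)dy=u-(u-1)-1=0,$$

where the first integral is computed by parts.

Let $g(b)=Eg_1(b/Y)$. The singularity of $g_1$ is integrable and the density of $\log Y$ is bounded. Thus $E|g_1(b/Y)|$ is bounded in $b$, and $g$ is continuous on $(0,\infty)$. Since $\int_0^xg_1=\frac{2x}\pi\arcsin\min(1,1/x)$, Fubini's theorem gives

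$$F(u)=Eg(uV),\qquad G(b)=\frac12\int_0^bg .$$

We claim that $g_+$ is nonincreasing. For $0<c<1$, the function $g_1-c$ is positive on $(0,1]$ and negative beyond. Put $J_\pm(b)=E(g_1(b/Y)-c)_\pm$. Translates of a log-concave density have monotone likelihood ratio, so

$$J_+(b)J_-(b')\ge J_+(b')J_-(b)\qquad\text{for }b<b'.$$

This excludes $g(b)<c<g(b')$, and the claim follows because $g\le1$. Consequently

$$\int F(h\omega)\,d\nu=\int g(hb)\,d\mu(b)\le\int g_+(hb)\,d\mu(b)\le\frac1{2h}\int_0^\infty g_+=\frac{\sup G}h. \tag{9}$$

Together with (3) this is the inequality. For sharpness, take the spectrum (2) with $h\to0$ and $2mh\to b$. Then $h\sum_kF(h\omega_k)\to G(b)$. ∎

PROOF OF LEMMA 2.1. The squared bias is at most $h^{2s}$, and the variance is the second term of $\varrho(h)$.

For the lower bound, note that $\bar h>0$ and put $u_k=\min(1,(\bar h\omega_k)^s)$. Stationarity gives $\bar h^{2s}=\sigma_n^2\sum u_k(1-u_k)$. Hence

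$$A:=\varrho(\bar h)-\sigma_n^2=\sigma_n^2\sum_{k\ge1}(1-u_k)\ge\bar h^{2s}.$$

Take $\beta_0=0$ and independent $\beta_k\sim N(0,(1-\delta)\sigma_n^2(1/u_k-1))$ for $k\geq1$. Then $\sum\omega_k^{2s}\beta_k^2$ has mean $1-\delta$ and variance at most $\sigma_n^2/(2\bar h^{2s})$. So $\beta$ falls outside the ellipsoid with probability at most $\sigma_n^2/(2\delta^2\bar h^{2s})$.

The posterior is Gaussian with independent coordinates, whose variances for $k\ge1$ are at least $(1-\delta)\sigma_n^2(1-u_k)$. A centred Gaussian measure gives a ball the most mass when the ball is centred (Anderson (1955)). The loss of any estimator is therefore stochastically at least $(1-\delta)Q$, where $Q=\sigma_n^2\sum_{k\ge1}(1-u_k)\eta_k^2$ and the $\eta_k$ are independent standard normal variables.

Since $EQ=A$ and $\operatorname{Var}Q\le2\sigma_n^2A$, we have $P(Q<(1-\delta)A)\le2\sigma_n^2/(\delta^2\bar h^{2s})$. Outside the two exceptional events, $\beta$ belongs to the ellipsoid and the loss is at least $(1-\delta)^2A$. ∎

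PROOF OF THEOREM 3.1. (i) For $F=F_s$, the density of $\log Y$ is $2se^{sx}(1-e^{sx})$ on $x<0$, which is log-concave. For $b\le1$ we have $G(b)=\frac b2(1-2I_sb^s+I_{2s}b^{2s})$, so $g=2G'$ is the polynomial (4) there. For $b\ge1$ we have $g(b)<0$, because $Y<1$.

As (4) is a convex quadratic in $b^s$, it has exactly one zero $b_s$ in $(0,1)$, and $\sup G=G(b_s)=\gamma_s$. Lemma 2.1 and Theorem 3.4 bound the risk by $h^{2s}+\sigma_n^2(s+\gamma_s/h)$. Taking $h=h_n$ gives (5).

(ii) Here $m=\lceil M_n\rceil=o(n)$, $a_j=1/m$ for $j\le s$, and $mq_i\to1$ uniformly. By the min-max principle, the $\omega_k$ equal the numbers (2) up to uniform factors $1+o(1)$. Hence, for each $\tau>0$,

$$h_n^{-2s}\varrho(\tau^{1/s}h_n)\longrightarrow\tau^2+\frac{2s}{\gamma_s}\,\tau^{-1/s}G(b_s\tau^{1/s}).$$

Both sides are $\tau^2$ plus a convex function of $\tau$. Since $G'(b_s)=0$, the limit has its unique minimum at $\tau=1$, with value $2s+1$. Therefore $\bar h\sim h_n$ and $\varrho(\bar h)\sim(2s+1)h_n^{2s}$. As $\sigma_n^2/h_n^{2s}\to0$, Lemma 2.1 gives (6).

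(iii) For $m=n$, formula (2) gives $h\sum F_s(h\omega_k)\to\gamma_s^0$ when $h\to0$ and $nh\to\infty$. Repeat the argument of (ii) with $\gamma_s^0$ in the definition of $h_n$. The limit function is now $\tau^2+2s\tau^{-1/s}$, and the constant is $P_s$.

Next,

$$\gamma_s\ge G(1)=\frac1\pi\int_0^1\frac{F_s(u)}{\sqrt{1-u^2}}\,du>\gamma_s^0 .$$

Finally, $\frac b2F_s(b)\le\gamma_s\le\frac{b_s}2\le\frac12$ for every $b<1$. So $\gamma_s\to\frac12$ as $s\to\infty$, while $\gamma_s^0\to1/\pi$. ∎

PROOF OF THEOREM 3.2. Write $h=h_n$ and $M=M_n$, and let $g$ correspond to $F_s$. We first count the small eigenvalues. By (6), Lemma 2.1 and (3), both inequalities in (9) are equalities up to $o(M)$.

For the second inequality, we have

$$\int g_+(hb)\,d\mu(b)=\int_0^{b_s}|g'(c)|\,\mu[0,c/h]\,dc,\qquad \mu[0,c/h]\le\min\Big(\frac c{2h},\,\mu[0,2M]\Big)\quad(c\le b_s).$$

As $g'<0$ on $(0,b_s]$, near equality forces $\mu[0,2M]\sim M$.

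Near equality in the first gives $\mu(J)=o(M)$ for $J=[2M(1+\eta),2M(1+2\eta)]$ and any fixed $\eta>0$. The density of $\omega V$ increases on $(0,\omega)$. So $P(\omega V\in J)\ge\eta P(\omega V\le2M)$ when $\omega>2M(1+2\eta)$, and hence

$$\nu[0,2M(1+2\eta)]\ge(1-o(1))M .$$

Let $\eta\to0$ slowly and use (3). There is $B=(2+o(1))M$ such that the eigenvectors with $\omega_k\le B$ span a space of dimension at least $(1-o(1))M$. In a space of sequences of dimension $d$, some $d$ coordinates can be prescribed freely. So this space contains a real $v_0$ with at least $(1-o(1))M$ sign changes per period, zeros being ignored.

Continue (1) for all $j$, with $a_{j+r}=a_j$. In each run of constant sign of $v_{j-1}$, choose a point of largest modulus $A_l$, which we call a peak. Let $\Pi_{j-1}$ be the product of the $A_l$ over a period.

Let $S_l$ be the set of grid points of $v_j$ between peaks $l$ and $l+1$, and let $c_l=\sum_{S_l}a_j$, so that $\sum c_l=1$. By (1),

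$$\sum_{S_l}a_jv_j=\pm(A_l+A_{l+1}), \tag{10}$$

with alternating signs. The number of sign changes is thus nondecreasing in $j$. Being at most $m$, it is eventually a constant $N\ge(1-o(1))M$.

From then on, any choice of one point in each $S_l$, at which $v_j$ has the sign in (10), meets every run of $v_j$ exactly once. Hence all such points of a given $S_l$ lie in a single run. Call its peak modulus $A_l'$. Then

$$D_j:=\frac1N\log\frac{\Pi_j}{\Pi_{j-1}}-\log2N=\frac1N\sum_l\Big[\log\frac{A_l'c_l}{A_l+A_{l+1}}+\log\frac{A_l+A_{l+1}}{2\sqrt{A_lA_{l+1}}}+\big(Nc_l-1-\log Nc_l\big)\Big],$$

and all three terms in the bracket are nonnegative.

Since $v_{kr}=\pm\mathcal L^kv_0$, we have $\Pi_{kr}\le(CB^{kr})^N$ with $C$ independent of $k$. The long-run average of the $D_j$ is therefore at most $\log(B/2N)$. It follows that $N\sim M$, and that $D_j+D_{j+1}=o(1)$ for some large multiple $j$ of $r$. At these two steps, all three terms are uniformly $o(1)$ outside a set of $o(M)$ indices $l$.

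Let $v$ be the piecewise linear interpolant of $v_j$ at the sites $\xi_i$. Its slopes are the values of $v_{j+1}$. By step $j+1$, apart from $o(M)$ exceptions, consecutive peaks of $v$ are at distance $(1+o(1))/M$ and their moduli have ratio $1+o(1)$. Also, the slope between them, in the direction of travel, never exceeds $1+o(1)$ times the mean slope. So $v$ differs from the chord by $o(1)$ times the peak modulus. In all but $o(M)$ runs, therefore, the points where $|v|$ is at least $1-o(1)$ times its peak value lie within $o(1/M)$ of the peak.

Step $j$ uses the weights $q$. By (10), all but $o(M)$ runs carry design mass $(1-o(1))/M$ at points of precisely this kind. The arcs centred at the peaks of the remaining runs have the stated properties. ∎

PROOF OF THEOREM 3.3. We use the classical integral recursion for Tchebycheffian B-splines (for these splines, see Karlin (1968)). Let $B_{1,t}$ be the indicator of $[\xi_{t-1/2},\xi_{t+1/2})$ in $\mathbb R$, and define

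$$a_j(t)=\int B_{j,t}w_j,\qquad H_{j,t}(x)=\frac1{a_j(t)}\int_{-\infty}^xB_{j,t}w_j,\qquad B_{j+1,t}=H_{j,t-1/2}-H_{j,t+1/2}.$$

By induction, $B_{j,t}$ is supported on $[\xi_{t-j/2},\xi_{t+j/2}]$ and is positive just to the right of the left endpoint. The sum of the $B_{j,t}$ over all $t$ is one.

Each $B_{j,t}$ is nonnegative. Indeed, $j-1$ differentiations, each followed by division by a weight, turn it into a step function with $j$ steps, which has at most $j-1$ sign changes. Each differentiation of a compactly supported function adds at least one sign change, so $B_{j,t}$ has none. Thus $a$ is a weight system.

Integration by parts gives, for $f\in\mathcal W(w)$,

$$a_j(t)v_j(t)=\int B_{j,t}u_jw_j. \tag{11}$$

By the Cauchy–Schwarz inequality, $\mathcal E(f)\le\int_0^1u_s^2w_s$. Hence $\mathcal W(w)\subset\mathcal D(X,a)$, and (5) applies.

For the lower bound, fix $n$ and take the design of Theorem 3.1(ii), with sites $i/m$. Let $w_1=1$. For $j\ge2$, let $w_j$ have period $1/m$ and converge weakly to the uniform law on the points $t/m$, $t\in\mathbb Z+j/2$. By symmetry $a_j=1/m$.

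The $B_{2,t}$ are hat functions, so $mB_{2,t}w_2$ converges to the point mass at $t/m$. If this holds at level $j$, then $B_{j+1,t}$ converges to the indicator of $|x-t/m|<1/(2m)$, uniformly away from the endpoints. It then holds at level $j+1$ as well. Therefore the Gram matrix $\Gamma$ of the periodized $B_{s,t}$ in $L^2(mw_s)$ tends to the identity. For $s=1$ it equals the identity.

Given values $v_0$, choose $u_s$ in the span of these splines so that (11) holds for $j=s$. Then $\int_0^1u_s^2w_s=m^{-1}v_s^T\Gamma^{-1}v_s$.

If (11) holds at level $j$, then $\int_0^1u_jw_j=\sum a_jv_j=0$, so $u_jw_j$ has a periodic primitive $u_{j-1}$. Its constant can be chosen so that (11) holds at level $j-1$ or, when $j=1$, so that $u_0$ interpolates $v_0$.

So for any $0<\eta<1$ there is a $w$ for which $\mathcal W(w)$, restricted to the design, contains $(1-\eta)\mathcal D_s(X_n)$. By scaling, and because the minimax risk increases with the noise level,

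$$R(\mathcal W(w),X_n)\ge(1-\eta)^2R(\mathcal D_s(X_n),X_n).$$

The result follows from (6). ∎
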